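# Sharp Thresholds for the Descent Test in Proximal Minimization with Subgradient Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

The bundle method of Lawphongpanich (1991) moves its prox-center when the objective falls by at least $m$ times the proximal term, and it is known to converge for $0<m<1$. This paper determines its worst-case behavior for every real $m$. The objective is convex with bounded subgradients, the feasible set is compact and convex, the proximal parameter is constant, all cuts are kept, and the worst case is taken over all dimensions. For every $m<0$, however close to zero, the number of iterations needed for accuracy $\varepsilon$ has exact order $\varepsilon^{-4}$. The upper bound holds for any rule that accepts a trial point whenever the model is sufficiently accurate there. For $0\le m<2$ the exact order is $\varepsilon^{-3}$. In particular, simple decrease ($m=0$) retains the complexity known for the classical sufficient decrease test. For $m\ge2$ the method can fail in the plane.

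KEY WORDS: Bundle Methods, Cutting Planes, Descent Test, Simple Decrease, Lower Complexity Bounds

## 1. Introduction

This paper studies the descent test of a bundle method for the problem

$$D:\qquad \mathcal L^*=\min_{u\in U}\mathcal L(u),\qquad \mathcal L(u)=\max_{x\in X}\{f(x)+u\cdot g(x)\}.$$

Here $U\subset\mathbb R^n$ is a compact convex set of diameter at most $R$, the maximum is attained, and $\|g(x)\|\le G$ on $X$. Lagrangian duals with bounded multipliers are the standard example.

Given $x^1,\dots,x^k\in X$, let

$$L^k(u)=\max_{i\le k}\{f(x^i)+u\cdot g(x^i)\}$$

be the cutting plane model. A trial point $u^{k+1}$ is found by minimizing $L^k(u)+\frac1{2c}\|u-v^k\|^2$ over $U$, where $v^k$ is the prox-center. Lawphongpanich (1991) proved convergence for two ways of choosing the next center. The first, called PMCP, always moves it to $u^{k+1}$. The second, called PMSB, moves it only if

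$$\mathcal L(u^{k+1})+\frac m{2c}\|u^{k+1}-v^k\|^2\le\mathcal L(v^k),\tag{1}$$

where $0<m<1$.

Test (1) is meaningful for every real $m$. With $m=0$, the center is simply the best point found so far. With $m<0$, small increases are tolerated, and PMCP is the formal limit $m\to-\infty$. We ask how far the interval $0<m<1$ can be enlarged, and at what cost.

The closest complexity results concern the classical test, which requires a fraction $\beta\in(0,1)$ of the decrease predicted by the model. For that test Kiwiel (2000) proved an $O(\varepsilon^{-3})$ bound. Díaz and Grimmer (2023) and Liao and Zheng (2026) refined it, the latter to the leading order $G^2R^4/(\beta(1-\beta)c\varepsilon^3)$. These analyses count the moves of the center by the decrease guaranteed at each move, and their bounds become infinite at $\beta=0$. Tests that use the target accuracy can attain $O(\varepsilon^{-2})$ (Liang and Monteiro, 2021; Liao and Zheng, 2026). Test (1) does not use it.

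We prove two main results, both for constant $c$ and with all cuts kept. First, every $m<0$ leads to worst-case complexity $\Theta(\varepsilon^{-4})$ when the dimension is unrestricted. Second, the bound $O(\varepsilon^{-3})$ holds at $m=0$, with no logarithmic loss. The exponent therefore jumps exactly where increases of the objective become possible. To our knowledge, neither result has appeared before. Unlike the classical bounds, which permit aggregation, our upper bounds make use of old cuts.

Section 2 states the algorithm and classifies the rules for moving the center. Section 3 proves the quartic upper bound, and Section 4 constructs the examples. Section 5 proves the cubic upper bound, and Section 6 concludes.

## 2. Classification of Updating Rules

Fix $c>0$ and consider the following scheme.

**A GENERIC BUNDLE ALGORITHM**

**Step 1:** Choose $u^1\in U$ and a point $x^1\in X$ attaining $\mathcal L(u^1)$. Put $v^1=u^1$ and $k=1$.

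**Step 2:** Solve the master problem
$$u^{k+1}=\arg\min_{u\in U}\Big\{L^k(u)+\frac1{2c}\|u-v^k\|^2\Big\}.$$
Stop if $u^{k+1}=v^k$.

**Step 3:** Find a point $x^{k+1}\in X$ attaining $\mathcal L(u^{k+1})$ and store its cut.

**Step 4:** According to an updating rule, put $v^{k+1}=u^{k+1}$ (a *serious* step) or $v^{k+1}=v^k$ (a *null* step). Increase $k$ by one and return to Step 2.

We write PMSB($m$) for the algorithm whose steps are serious exactly when (1) holds. Let $N_m(\varepsilon)$ be the supremum of the number of iterations it performs before generating a point with value at most $\mathcal L^*+\varepsilon$. The supremum is over all dimensions, all problems with the given $G$ and $R$, all starting points, and all choices of maximizers in Steps 1 and 3.

For any $G_1>0$, the substitution

$$u=cG_1u',\qquad \mathcal L=cG_1^2\,\mathcal L'\tag{2}$$

changes $c$ to $1$ and preserves test (1). Taking $G_1=G$, we assume $c=G=1$ in the definitions below and in all proofs of upper bounds. The theorems are stated in the original units.

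For iteration $k$, define

$$\begin{aligned}
&F_k=\mathcal L(v^k), && d^k=u^{k+1}-v^k, && q_k=\|d^k\|^2,\\
&w_k=L^k(u^{k+1}), && \eta_k=w_k+q_k/2, && \delta_k=F_k-\eta_k,\\
&e_k=\mathcal L(u^{k+1})-w_k, && \ell_k=\min_U L^k, && \Gamma_k=\min_{i\le k}F_i-\ell_k .
\end{aligned}$$

Thus $e_k$ is the model error at the trial point, and $\delta_k$ is the decrease predicted by the master problem. The computable gap $\Gamma_k$ is nonincreasing and bounds the error of the best center. It is zero if the algorithm stops.

Optimality in the master problem shows that the affine function

$$\varphi_k(u)=w_k-d^k\cdot(u-u^{k+1})=\eta_k+\tfrac12\|u-u^{k+1}\|^2-\tfrac12\|u-v^k\|^2\tag{3}$$

satisfies $\varphi_k\le L^k$ on $U$. Hence it also lies below every later model on $U$. Since $L^k(v^k)=F_k$ and $L^k$ is 1-Lipschitz,

$$q_k\le F_k-w_k\le\sqrt{q_k}.\tag{4}$$

It follows that $q_k\le1$, $\delta_k\ge q_k/2$ and $e_k\le2$.

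**Admissible rules:** For $0<\sigma\le1$, a rule is *$\sigma$-admissible* if it takes a serious step whenever $e_k\le\sigma\delta_k$. Its other decisions are arbitrary. When $e_k\le\sigma\delta_k$,

$$F_k-\mathcal L(u^{k+1})=\delta_k+q_k/2-e_k\ge(2-\sigma)q_k/2 .$$

So, for every $m<2$, test (1) is admissible with $\sigma=\min\{1,2-m\}$. The classical test is $(1-\beta)$-admissible.

**Monotone rules:** A rule is *monotone* if $F_{k+1}\le F_k$ for all $k$. Test (1) is monotone for $m\ge0$. The strict simple decrease test $\mathcal L(u^{k+1})<\mathcal L(v^k)$ is monotone and $\frac12$-admissible.

Table 1 lists the results for fixed $c,G,R,m$ as $\varepsilon\to0$. When $c\le R/G$, the upper and lower bounds in the two middle rows also agree in their dependence on $c$, $G$ and $R$.

| Updating rule | Worst-case number of iterations | Reference |
|---|---|---|
| Test (1), $m\ge2$ | infinite | Theorem 7 |
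| Test (1), $0\le m<2$ | $\Theta(\varepsilon^{-3})$ | Theorems 6 and 10 |
| Test (1), $m<0$ | $\Theta(\varepsilon^{-4})$ | Theorems 3 and 5 |
| No test (PMCP) | $O(\varepsilon^{-3})$ | End of Section 3 |

Table 1: Complexity over all dimensions, with constant $c$ and all cuts kept

## 3. Convergence of Admissible Rules

Throughout this section the rule is $\sigma$-admissible. The first lemma contains standard one-step estimates (compare Díaz and Grimmer, 2023, and Lemma 4.1 of Lin and Zhang, 2026). We write $s_+=\max\{s,0\}$.

**Lemma 1.** *A serious step satisfies $\eta_{k+1}\ge\eta_k-q_k$. A null step satisfies*

$$\delta_k-\delta_{k+1}=\eta_{k+1}-\eta_k\ge\sigma^2\delta_k^2/8.\tag{5}$$

**Proof:** Put $p=u^{k+2}-u^{k+1}$. After a serious step, (3) gives

$$\eta_{k+1}\ge w_k-d^k\cdot p+\tfrac12\|p\|^2\ge w_k-q_k/2=\eta_k-q_k.$$

Now consider a null step. The new cut has value at least $w_k+e_k-\|p\|$ at $u^{k+2}$. Since $\|d^k\|\le1$,

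$$L^{k+1}(u^{k+2})\ge\varphi_k(u^{k+2})+(e_k-2\|p\|)_+ .$$

Adding $\frac12\|u^{k+2}-v^k\|^2$ and using (3) yields

$$\eta_{k+1}\ge\eta_k+\tfrac12\|p\|^2+(e_k-2\|p\|)_+ .$$

Because $e_k\le2$, the right side is smallest at $\|p\|=e_k/2$, where it equals $\eta_k+e_k^2/8$. Finally, $e_k>\sigma\delta_k$ at a null step. □

As in the analysis of level methods by Lemaréchal, Nemirovskii and Nesterov (1995), we group iterations by the size of the gap. Put $\gamma_0=\frac14\min\{1,R^2\}$ and let $0<\gamma\le\gamma_0$. A *$\gamma$-stage* is an interval of iterations $a\le k\le b$ with

$$\Gamma_b\ge4\gamma,\qquad \Gamma_a-\Gamma_b\le\gamma .$$

Let $\hat u$ minimize $L^b$ over $U$. Throughout the stage,

$$F_k\ge\ell_b+4\gamma,\qquad L^k(\hat u)\le\ell_b,\qquad \ell_b-\ell_a\le\gamma.\tag{6}$$

Evaluate the master objective at $v^k+t(\hat u-v^k)$ with $t=4\gamma/R^2\le1$. By convexity and (6),

$$\delta_k\ge4\gamma t-t^2R^2/2=8\gamma^2/R^2=:\Delta.\tag{7}$$

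Call an iteration of the stage *close* if $\delta_k\le\gamma$.

**Lemma 2.** *A $\gamma$-stage contains at most $R^2/(16\gamma^3)$ serious steps, of which at most $R^2/(6\gamma^2)$ are close. At most $16R^2/(\sigma^2\gamma^3)$ of its null steps with $k<b$ are not close.*

**Proof:** Put $\zeta_k=\eta_k-\ell_k$. By (4), (6) and $w_k\ge\ell_k$,

$$\zeta_k\ge q_k/2+(4\gamma-\sqrt{q_k})_+\ge8\gamma^2,\tag{8}$$

where the last inequality uses $4\gamma\le1$.

Group the serious steps by the value of $\lfloor(\ell_k-\ell_a)/(4\gamma^2)\rfloor$. There are at most $1+1/(4\gamma)\le1/(2\gamma)$ groups. Each consists of successive serious steps, because $\ell_k$ is nondecreasing.

Fix a group, let $k'$ be its last member, and let $u$ minimize $L^{k'}$ over $U$. For $k$ in the group, (8) and (3) give

$$\zeta_k/2\le\zeta_k-4\gamma^2\le\eta_k-\ell_{k'}\le\tfrac12\|u-v^k\|^2-\tfrac12\|u-v^{k+1}\|^2 .$$

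Null steps leave the center fixed, so the right sides telescope to at most $R^2/2$. Adding over the groups,

$$\sum_{k\text{ serious}}\zeta_k\le\frac{R^2}{2\gamma}.\tag{9}$$

The first assertion follows from (8) and (9). At a close step, $\zeta_k=F_k-\delta_k-\ell_k\ge3\gamma$, which gives the second.

By (8) and (9), the sum of $q_k$ over the serious steps is at most $R^2/\gamma$. Also,

$$\eta_b-\eta_a\le\ell_b+R^2/2-\ell_a\le R^2/\gamma .$$

By Lemma 1, the null steps with $a\le k<b$ therefore raise $\eta$ by at most $2R^2/\gamma$ in total. Each one that is not close raises it by at least $\sigma^2\gamma^2/8$. □

**Theorem 3.** *For every $\sigma$-admissible rule and every $\varepsilon>0$, the number of iterations with $\Gamma_k>\varepsilon$ is at most*

$$N_0+\frac C{\sigma^2}\Big(\frac{GR}\varepsilon\Big)^4,$$

*where $C$ is an absolute constant and $N_0$ depends only on $\sigma$ and $R/(cG)$.*

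**Proof:** We count the close null steps with $k<b$ in a $\gamma$-stage. By (5), a null step increases $1/\delta$ by at least $\sigma^2/8$. By (7), a run of consecutive null steps in $[a,b)$ thus has length at most $R^2/(\sigma^2\gamma^2)$.

Since $\delta$ decreases along such a run, a maximal run containing a close step either ends at $b-1$ or is followed by a close serious step. The number of close null steps with $k<b$ is therefore at most

$$\Big(\frac{R^2}{6\gamma^2}+1\Big)\frac{R^2}{\sigma^2\gamma^2}\le\frac{R^4}{\sigma^2\gamma^4}.$$

By Lemma 2 and $\gamma\le\gamma_0$, the whole stage has length at most $6R^4/(\sigma^2\gamma^4)$.

Since $\Gamma_1\le R$, the iterations with $\Gamma_k\ge4\gamma_0$ split into at most $R/\gamma_0$ stages with parameter $\gamma_0$. They account for $N_0$. Split the iterations with $\varepsilon<\Gamma_k<4\gamma_0$ according to

$$4\gamma<\Gamma_k\le5\gamma,\qquad \gamma=(5/4)^i\varepsilon/4,\quad i=0,1,\dots$$

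Each nonempty class is a $\gamma$-stage, and the bounds on their lengths form a geometric series. Undoing (2) completes the proof. □

PMCP has no null steps, so the first assertion of Lemma 2 and the same summation bound its iteration count by $O(\varepsilon^{-3})$. The next section shows that, in the worst case, test (1) with $m<0$ is slower than having no test.

## 4. Lower Bounds

The main example consists of about $1/\varepsilon$ blocks of variables. In each block the algorithm takes one uphill step, of height about $\varepsilon$, and then moves a long way without changing the objective value. Its return is a slow descent that costs about $\varepsilon^{-3}$ null steps. A finished block leaves its cuts only about $\varepsilon^2$ higher than those of the previous block, which is why the process can be repeated so often.

We use the device of Nemirovski and Yudin (1983): each cut introduces a new coordinate, and ties are resolved in favor of the first piece. The symbols defined in this section are local to it.

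Let $c=1$ and $m<0$, and put $\theta=\frac14\min\{1,|m|\}$. Choose

$$0<\gamma\le\frac{\theta}{20(3+2|m|)}$$

and an integer $T\ge\gamma^{-2}$. Define

$$\begin{aligned}
&\mu=T^{-1}+T^{-2}, && h=2\mu, && h'=(3+2|m|)\mu,\\
&J=\lfloor\theta\gamma/\mu\rfloor, && r_0=\sqrt{h/2}, && M=\lfloor r_0^2/(2h'^2)\rfloor,\\
&H=J\mu, && P=\lfloor1/(14\gamma)\rfloor, && \gamma_p=2\gamma-14(p-1)\gamma^2 .
\end{aligned}$$

Then $\gamma\le1/240$, $\mu\le2\gamma^2$, and $J,M,P\ge1$. Moreover, $0<H\le\theta\gamma$ and $\gamma\le\gamma_p\le2\gamma$ for $1\le p\le P+1$.

Put $\omega_i=(h+i\mu)/(1+i\mu)$ for $i\ge0$. This sequence starts at $h<\gamma$ and increases to $1$ in increments of at most $\mu$. Let $I_p$ be the first index with $\omega_{I_p}\ge\gamma_{p+1}$. Since $\omega_i\ge2\gamma$ once $i\mu\ge3\gamma$,

$$1\le I_p\le4\gamma T,\qquad \gamma_{p+1}\le\omega_{I_p}\le\gamma_p-12\gamma^2.\tag{10}$$

For $p=1,\dots,P$, block $p$ has its own nonnegative variables $t,z,\xi_k,r_j,y_{ji},s_i$. At the starting point $t=\sqrt\gamma$, every $r_j=r_0$, and the other variables are zero. With the abbreviation

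$$B=-\gamma_p-h+\frac1T\Big(\sum_{k=1}^T\xi_k-z\Big),\qquad \|\nabla B\|^2=\mu,$$

the affine pieces of block $p$ are

$$\begin{aligned}
A&=\gamma_p\,(t/\sqrt\gamma-1)+4\gamma z,\\
E_k&=H\,(1-t/\sqrt\gamma)-\xi_k-z, && 1\le k\le T,\\
K_j&=B+h\,r_j/r_0, && 1\le j\le J,\\
Q_{ji}&=B+h'(1-r_j/r_0)-y_{ji}, && 1\le j\le J,\ 1\le i\le M,\\
S_i&=-s_i, && 1\le i\le I_p .
\end{aligned}$$

Let $\mathcal L$ be the maximum of all pieces of all blocks. Every gradient has norm at most $2$. Order the pieces by block, then by the rows above, then by index. Steps 1 and 3 return the first piece attaining the maximum.

For the moment, solve the master problems over the nonnegative orthant. A point $u$ solves the master problem with center $v$ if

$$u=\Big(v-\sum_\pi\lambda_\pi\nabla\pi\Big)_+\tag{11}$$

for nonnegative weights $\lambda_\pi$ that sum to one and are carried by stored pieces $\pi$ attaining the model value at $u$. This is the KKT condition.

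**Lemma 4.** *On this function, PMSB($m$) reaches a point with $\mathcal L\le-\gamma$ after exactly $PJM$ null steps and finitely many serious steps. All earlier points have $\mathcal L\ge0$. All these points lie within $4\gamma\sqrt T$ of the starting point.*

**Proof:** At the initial values of a block, its largest piece has value $0$, and $A$ is the first piece with that value. We show by induction that the algorithm treats the blocks in order. When work on block $p$ begins, the following will hold at the center:

- The variables of blocks $p,p+1,\dots$ have their initial values.
- The only stored piece of these blocks is the piece $A$ of block $p$.
- All pieces of earlier blocks are at most $-\gamma_p$.

These conditions hold for $p=1$. In the four parts below, only variables of block $p$ move, and every model value at a trial point is at least $-\gamma_p$. Earlier blocks therefore do not affect (11). Later blocks, if any, contribute the constant $0$ to the maximum defining $\mathcal L$. Put $b=H+\gamma_p\le3\gamma$.

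*(a) The uphill step.* Give $A$ weight one. Since $\gamma_p/\sqrt\gamma\ge\sqrt\gamma$, formula (11) sets $t=0$ and changes nothing else. At this point $A=-\gamma_p$ and $\mathcal L=H$, and $E_1$ is returned. The squared step length is $\gamma$ and $H<|m|\gamma/2$, so the step is serious.

*(b) The level steps.* Suppose that $\xi_1=\dots=\xi_{k-1}=b$ at the center and that $E_k$ has just been stored. Give $E_k$ weight $b$ and $A$ weight $1-b$. The $t$ and $z$ components of the weighted gradient are

$$\frac{(1-b)\gamma_p-bH}{\sqrt\gamma}\ge0,\qquad 4\gamma(1-b)-b\ge0 .$$

Hence (11) keeps $t=z=0$ and sets $\xi_k=b$. All stored pieces of the block equal $-\gamma_p$ there, so this is the trial point.

At this point $Q_{ji}<K_j=-\gamma_p+bk/T\le H$, with equality only for $k=T$. So $\mathcal L$ is still $H$ and the step is serious. The piece returned is $E_{k+1}$ if $k<T$, and $K_1$ if $k=T$.

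In the remaining two parts $t$ stays at zero and $(\xi,z)$ moves only along $-\nabla B$. Consequently,

$$\xi_k=b-z,\qquad E_k=-\gamma_p,\qquad B=H-h-(1+T^{-1})z .$$

We shall always have $B\ge-\gamma_p+12\gamma^2$. This implies $z\le b$, and therefore

$$\xi_k\ge0,\qquad E_k\le A\le-\gamma_p+12\gamma^2\le B.\tag{12}$$

*(c) The slow descent.* This part has $J$ rounds. Put $B_j=H-h-j\mu$, so that $B_j\ge-h>-\gamma_p+12\gamma^2$ for $j\le J$.

At the start of round $j$, the center has $B=B_{j-1}$ and $\mathcal L=B_{j-1}+h$, and $K_j$ has just been stored. For $l<j$ we have $r_l=0$ and every $y_{li}=h'$. For $l\ge j$ these variables have their initial values.

Suppose that $Q_{j1},\dots,Q_{ji}$ have also been stored, where $0\le i\le M$. Give each of them weight $h'$, and give $K_j$ weight $1-ih'$. The relations

$$h=2r_0^2,\qquad h\le h',\qquad 2Mh'^2\le r_0^2\tag{13}$$

show that $ih'\le1/4$. They also show that the $r_j$ component of the weighted gradient is

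$$\frac{(1-ih')h-ih'^2}{r_0}\ge\frac{h-2Mh'^2}{r_0}\ge r_0 .$$

So (11) moves $(\xi,z)$ by $-\nabla B$, sets $r_j=0$, and sets $y_{j1}=\dots=y_{ji}=h'$. Every stored piece of type $K$ or $Q$ equals $B_j$ there. In view of (12), this is the trial point. Its squared distance from the center is

$$q=\mu+r_0^2+ih'^2\le\mu+\tfrac32r_0^2=\tfrac52\mu.\tag{14}$$

The pieces not yet stored have the following values at the trial point. The remaining pieces $Q_{j\cdot}$ equal $B_j+h'$. For $l>j$, we have $K_l=B_j+h=(J-j)\mu$ and $Q_{l\cdot}=B_j$. The pieces of type $S$ equal $0$.

If $i<M$, then $Q_{j,i+1}$ is returned. The value of $\mathcal L$ exceeds its value at the center by

$$h'-h-\mu=2|m|\mu>|m|q/2,$$

so the step is null. If $i=M$, then $\mathcal L=(J-j)\mu$ has decreased by $\mu$, so the step is serious. The piece returned is then $K_{j+1}$ if $j<J$, and $S_1$ if $j=J$.

Each round thus has $M$ null steps. After the last round, $B=-\omega_0$ and $\mathcal L=0$.

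*(d) Closing the block.* Let $1\le i\le I_p$. Suppose that $B=-\omega_{i-1}$ and $s_1=\dots=s_{i-1}=\omega_{i-1}$ at the center, and that $S_i$ has just been stored. Use the weights

$$\frac{\omega_i-\omega_{i-1}}\mu\ \text{ on }K_1,\qquad \omega_i-\omega_{i-1}\ \text{ on each of }S_1,\dots,S_{i-1},\qquad \omega_i\ \text{ on }S_i .$$

Their sum is $[(1+i\mu)\omega_i-(1+(i-1)\mu)\omega_{i-1}]/\mu=1$. Formula (11) keeps $r_1=0$ and gives $B=-\omega_i$ and $s_1=\dots=s_i=\omega_i$. All stored pieces of types $K$, $Q$ and $S$ equal $-\omega_i$ there. By (10) and (12), this is the trial point.

The value of $\mathcal L$ at this point is at most $0$, so the step is serious. If $i<I_p$, the value is $0$ and $S_{i+1}$ is returned. If $i=I_p$, every piece of the block is at most $-\gamma_{p+1}$. For $p<P$ the piece $A$ of the next block is then returned, which completes the induction. For $p=P$ we have reached $\mathcal L\le-\gamma$.

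*Distances.* The variables of a block other than the $\xi_k$ contribute at most

$$\gamma+b^2+Jr_0^2+JMh'^2+I_p(2\gamma)^2\le18\gamma^3T$$

to the squared distance from the starting point. Here we used (10) and $\gamma\le\gamma^3T$. The $\xi_k$ of the current block contribute at most $Tb^2\le9\gamma^2T$.

In a finished block, $B\le-\gamma_{p+1}$ gives $\xi_k\le14\gamma^2+h+z/T\le20\gamma^2$. Such a block therefore contributes at most $18\gamma^3T+400\gamma^4T\le20\gamma^3T$. The total is at most $20P\gamma^3T+9\gamma^2T\le16\gamma^2T$. □

**Theorem 5.** *For every $m<0$ there is a constant $\kappa>0$, depending only on $m$, with the following property. Let $c,G,R>0$ and $\bar G=\min\{G,R/c\}$. Then*

$$N_m(\varepsilon)\ge\kappa\Big(\frac{\bar GR}\varepsilon\Big)^4\qquad\text{for }0<\varepsilon\le\kappa c\bar G^2 .$$

*The bound is attained by a piecewise linear function on a polytope, in dimension $O((\bar GR/\varepsilon)^4)$, with ties resolved by a fixed order of the pieces.*

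**Proof:** Let $U$ be the convex hull of the points in Lemma 4, including the first and the last. It lies in the orthant and contains each master solution computed there. So the algorithm generates the same points on $U$.

The diameter of $U$ is at most $8\gamma\sqrt T$, and every point before the last has error at least $\gamma$. The dimension is $O(T^2)$. Using $\lfloor s\rfloor\ge s/2$ for $s\ge1$, together with $\mu\le2/T$, we get

$$PJM\ge\frac{\theta\,T^2}{896\,(3+2|m|)^2}.\tag{15}$$

Now choose

$$G_1=\frac{\bar G}{16},\qquad \gamma=\frac{2\varepsilon}{cG_1^2},\qquad T=\Big\lfloor\Big(\frac R{8cG_1\gamma}\Big)^2\Big\rfloor=\Big\lfloor\Big(\frac{\bar GR}{256\,\varepsilon}\Big)^2\Big\rfloor,$$

and rescale by (2). For small $\kappa$, the restriction on $\gamma$ holds. Also $T\ge\gamma^{-2}$, because $R/(8cG_1)\ge2$.

The rescaled problem has gradients of norm at most $2G_1\le G$ and diameter at most $R$. Every point before the last has error at least $2\varepsilon$. The result follows from (15). □

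For $m\ge0$ the uphill step is rejected, but part (c) can still be used once.

**Theorem 6.** *For $0\le m<2$ there is a constant $\kappa>0$, depending only on $m$, such that $N_m(\varepsilon)\ge\kappa G^2R^4/(c\varepsilon^3)$ for all sufficiently small $\varepsilon$.*

**Proof:** By (2), assume $c=1$ and $G=2$. Keep only the variables $z,r_j,y_{ji}$ and the pieces $K_j,Q_{ji}$ of one block. Redefine

$$\alpha=\frac{2-m}4,\quad J=\Big\lfloor\frac{R^2}{32\varepsilon}\Big\rfloor,\quad \mu=\frac{4\varepsilon}J,\quad B=-\sqrt\mu\,z,\quad h=2\alpha\mu,\quad h'=4\mu,$$

and obtain $r_0$ and $M$ from $h$ and $h'$ as before. Relations (13) hold, and the gradients have norm at most $2$ for small $\varepsilon$. The first piece returned is $K_1$. The trial points are then those of part (c), with $B_j=-j\mu$.

For $i<M$ the objective increases by $h'-h-\mu>0$, so the step is null. For $i=M$ it decreases by at least $\mu$. The first inequality in (14) gives

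$$mq/2\le(1-2\alpha)(1+\tfrac32\alpha)\mu\le\mu,$$

so the step is serious.

The last point has value $-4\varepsilon$, while the points of the first $\lfloor J/2\rfloor$ rounds have values at least $-2\varepsilon$. All squared distances from the start are at most $2J^2\mu\le R^2/4$. Taking for $U$ the convex hull of the points gives $N_m(\varepsilon)\ge\lfloor J/2\rfloor M$, which has order $\alpha R^4/\varepsilon^3$. □

The last example shows that $m<2$ is necessary for convergence.

**Theorem 7.** *For $m\ge2$ there is a problem in $\mathbb R^2$ on which PMSB($m$), for a suitable first cut, takes only null steps and keeps all objective values bounded away from $\mathcal L^*$.*

**Proof:** Take $c=1$, $U=[-3,3]^2$, $X=[-1,1]$, $f=0$ and $g(x)=(1+x_+^2,\,x)$. Start with $u^1=0$ and $x^1=-1$.

Suppose that $v^k=0$ and $x^2,\dots,x^k>0$. Let $s=(s_1,s_2)$ be the point of least norm in the convex hull of $g(x^1),\dots,g(x^k)$. Then $s_1\ge1$, $\|s\|^2\le2$ and $u^{k+1}=-s$.

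The hull meets the line $s_1=1$ only at $(1,-1)$, so $s\ne(1,0)$. The inequality $s\cdot g(-1)\ge\|s\|^2$ therefore gives

$$-s_2\ge s_1^2-s_1+s_2^2>0 .$$

Hence $s\cdot g(x)=s_1+s_1x_+^2+s_2x$ attains its minimum only at a positive $x$, and this minimum is less than $s_1\le\|s\|^2$. It follows that $x^{k+1}>0$ and $\mathcal L(u^{k+1})>-\|s\|^2\ge-2$.

Test (1) thus fails, and the induction continues. However, $\mathcal L(-3,0)=-3$. Substitution (2) with a small $G_1$ adapts the example to any $c,G,R$. □

## 5. Convergence of Monotone Rules

We now assume that the rule is $\sigma$-admissible and monotone, and we return to $c=G=1$. Fix a $\gamma$-stage $[a,b]$. Monotonicity gives $F_a-F_b\le\gamma$.

By Lemma 2, only the close null steps need a better estimate. The proof of Theorem 3 measured their progress by $1/\delta_k$ and gave up this progress at each serious step. We replace $1/\delta_k$ by a potential that loses nothing at a serious step between two close iterations unless the objective decreases.

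A *spell* is a maximal interval of close iterations in the stage. For an iteration $k$ of a spell, list the serious steps of that spell which precede $k$, and append $k$ itself. Number the entries $1,\dots,j$. In this section, the indices $h,i,j,l$ on $F,\delta,q,d,\varphi$ refer to positions in this list.

Let $p^l$ be the center of entry $l$, and let $p^{j+1}$ be the trial point of entry $j$. Then $d^l=p^{l+1}-p^l$ for $l\le j$. Put $\rho_l=F_l-F_{l+1}\ge0$ for $l<j$.

**Lemma 8.** *Let $0\le z_1\le\dots\le z_j$, and put $Z=\sum_lz_ld^l$ and $V_l=\sum_{h<l}z_h\rho_h$. Then*

$$\tfrac12\|Z\|^2\le\sum_l(\delta_lz_l^2+z_lV_l),\tag{16}$$

*and, for every $u$,*

$$\sum_lz_l\big(F_l-2\delta_l-\varphi_l(u)\big)\le Z\cdot(u-p^{j+1})+\sum_lV_l.\tag{17}$$

**Proof:** For $i\le l$, the inequality $\varphi_l(p^i)\le F_i$ reads

$$q_l/2+\sum_{i\le h<l}d^h\cdot d^l\le\delta_l+\sum_{i\le h<l}\rho_h .$$

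Multiply by $z_i-z_{i-1}$, where $z_0=0$, and add over $i\le l$. This gives

$$z_lq_l/2+\sum_{h<l}z_h\,d^h\cdot d^l\le z_l\delta_l+V_l.\tag{18}$$

Multiplying (18) by $z_l$ and adding over $l$ proves (16).

By (3),

$$F_l-\delta_l-\varphi_l(u)=q_l/2+\sum_{h>l}d^l\cdot d^h+d^l\cdot(u-p^{j+1}).$$

Multiply by $z_l$ and add over $l$. The first two terms on the right then give exactly the sum of the left sides of (18). This proves (17). □

Put $\Lambda=8R^2/\gamma^2$ and define the potential of iteration $k$ by

$$\Phi_k=\max_{0\le y_1\le\dots\le y_j}\Big\{\sum_{l\le j}(2y_l-\delta_ly_l^2)-\Lambda\sum_{l<j}\rho_ly_l\Big\}.\tag{19}$$

For a list with one entry, $\Phi_k=1/\delta_k$.

**Lemma 9.** *Every close iteration $k$ satisfies $0\le\Phi_k\le\Lambda$. If also $k<b$, the following hold.*

1. *If $k$ is null, then $k+1$ is close and $\Phi_{k+1}\ge\Phi_k+\sigma^2/8$.*
2. *If $k$ is serious and $k+1$ is close, then $\Phi_{k+1}\ge\Phi_k-(\Lambda/\Delta)(F_k-F_{k+1})$.*
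3. *If $k$ is serious and $k+1$ is not close, then $\Phi_k\le8j/\gamma$.*

**Proof:** By (7), the maximum in (19) is attained. Let $y$ be a maximizer and put $Y=\sum_ly_l$. We have

$$1/\delta_j\le y_j\le1/\Delta.\tag{20}$$

Indeed, if the first inequality failed, raising $y_j$ would improve the objective. If the second failed, replacing every $y_l$ by $\min\{y_l,1/\Delta\}$ would improve it.

Optimality under scaling of $y$ gives

$$2Y=2\sum_l\delta_ly_l^2+\Lambda\sum_{l<j}\rho_ly_l .$$

Therefore $0\le\Phi_k=\sum_l\delta_ly_l^2\le Y$ and $\sum_{l<j}\rho_ly_l\le2Y/\Lambda$.

Apply Lemma 8 with $z=y$ and $u=\hat u$. We have $F_l-\varphi_l(\hat u)\ge4\gamma$ by (6), $\delta_l\le\gamma$ by closeness, and $V_l\le\gamma y_l$ because $F_a-F_b\le\gamma$. So (17) gives $\gamma Y\le R\|Z\|$. By (16),

$$\gamma^2Y^2\le2R^2\big(Y+2Y^2/\Lambda\big)=2R^2Y+\gamma^2Y^2/2 .$$

Hence $\Phi_k\le Y\le4R^2/\gamma^2\le\Lambda$.

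Suppose that $k$ is null. By (5), iteration $k+1$ is close. The only change in (19) is that $\delta_j$ decreases by at least $\sigma^2\delta_j^2/8$. Using the same $y$ together with (20) proves assertion 1.

Suppose that $k$ is serious, and mark the quantities of iteration $k+1$ by a superscript $+$. Put

$$t=\frac2{F^+-w^+}=\frac2{\delta^++q^+/2},\qquad y_l'=\min\{y_l,t\},\qquad z_l=\frac{y_l-y_l'}t .$$

Apply (17) with these weights at $u=u^{k+2}=p^{j+1}+d^+$. Because old cuts are kept, $\varphi_l(u)\le w^+$. Because the rule is monotone, $F_l\ge F^+$. Hence $F_l-\varphi_l(u)\ge2/t$. Using $Z\cdot d^+\le\frac12\|Z\|^2+q^+/2$ and (16), we obtain

$$\sum_l\Big(\frac{2z_l}t-\delta_l(2z_l+z_l^2)\Big)\le\frac{q^+}2+\sum_l(1+z_l)V_l.\tag{21}$$

Multiply (21) by $t^2$. The left side becomes

$$\sum_l\big[(2y_l-\delta_ly_l^2)-(2y_l'-\delta_ly_l'^2)\big].$$

On the right, $t^2q^+/2=2t-\delta^+t^2$. Moreover, $V_l>0$ implies $z_l>0$, and then $t(1+z_l)=y_l$. Since $Y\le\Lambda$,

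$$t^2\sum_l(1+z_l)V_l\le\Lambda\sum_{h<j}\rho_h(y_h-y_h').$$

Rearranging yields

$$\Phi_k\le\sum_{l\le j}(2y_l'-\delta_ly_l'^2)+(2t-\delta^+t^2)-\Lambda\sum_{l<j}\rho_ly_l'.\tag{22}$$

If $k+1$ is close, then $(y_1',\dots,y_j',t)$ is feasible in the problem defining $\Phi_{k+1}$. Its objective value is the right side of (22) minus $\Lambda(F_k-F_{k+1})y_j'$. Since $y_j'\le1/\Delta$, assertion 2 follows.

If $k+1$ is not close, then $t\le2/\gamma$. In this case (22) gives $\Phi_k\le2(j+1)t\le8j/\gamma$, which is assertion 3. □

**Theorem 10.** *For every monotone $\sigma$-admissible rule and every $\varepsilon>0$, the number of iterations with $\Gamma_k>\varepsilon$ is at most*

$$N_0+\frac C{\sigma^2\varepsilon^3}\Big(\frac{G^2R^4}c+cG^4R^2\Big),$$

*where $C$ is an absolute constant and $N_0$ depends only on $\sigma$ and $R/(cG)$. This applies in particular to PMSB($m$) for $0\le m<2$.*

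**Proof:** Let $\nu$ be the number of close null steps with $k<b$ in a $\gamma$-stage. Add assertions 1 and 2 of Lemma 9 along each spell.

A spell that ends before $b$ ends with a serious step. By assertion 3, its final potential is at most $8/\gamma$ times its number of serious steps. A spell that ends at $b$ has final potential at most $\Lambda$. Lemma 2 and $F_a-F_b\le\gamma$ now give

$$\frac{\sigma^2\nu}8\le\frac8\gamma\cdot\frac{R^2}{6\gamma^2}+\Lambda+\frac{\Lambda\gamma}\Delta\le\frac{4R^2+R^4}{\gamma^3}.$$

Adding the other iterations counted in Lemma 2, and iteration $b$, shows that the stage has length at most $50(R^2+R^4)/(\sigma^2\gamma^3)$. Sum over the stages as in Theorem 3 and undo (2). □

For $c\le R/G$, the first term in the parentheses dominates. Simple decrease then has the same leading order as the bound of Liao and Zheng (2026) for the classical test with fixed $\beta$.

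## 6. Conclusion

With a constant proximal parameter and all cuts kept, the range $0<m<1$ in Lawphongpanich's test can be enlarged in two ways, and both are sharp. The best objective value converges to the optimum on all problems of the form $D$ exactly when $m<2$. The dimension-free bound $O(\varepsilon^{-3})$ holds exactly when $0\le m<2$. Every negative $m$ raises the exponent to $4$, the largest value that any admissible rule can have.

The quartic example uses a dimension that grows with $1/\varepsilon$, so it does not determine the rate in a fixed dimension. For $c>R/G$ the exponents of $\varepsilon$ are exact, but the upper and lower bounds differ in their dependence on $c$, $G$ and $R$.
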